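# ABSENT OR UNAVOIDABLE: SINGULAR PRICES UNDER SLATER'S CONDITION IN UNIFORMLY COMPLETE RIESZ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite dimensions, Slater's condition guarantees optimal dual prices, but these prices may fail to be countably additive. Martin, Ryan and Stern named this difficulty the Slater conundrum and gave sufficient conditions for resolving it. We give a condition that is necessary and sufficient for resolving it at all right-hand sides. The setting is convex programming over a uniformly complete Riesz space with an order unit, with a family of objectives closed under adding constraints weighted by countably additive prices. The condition says that the Lagrangian of every singular price can be minimized term by term. When it holds, every optimal price of every Slater instance is countably additive. When it fails, some Slater instance has only nonzero singular optimal prices, and for some objective the right-hand sides that need singular prices are not shy (negligible in the sense of prevalence). For linear programs with $\sigma$-order continuous data we express the condition through the adjoint. For free or nonnegative variables in $\ell_\infty$ and $L_\infty$, we also compute the distance from a weak\* continuous constraint operator to those that violate it. Finally, we prove a converse to the multiplier theorem of Rockafellar and Wets. For bounded multistage convex programs with continuous randomness at each stage after the first, integrable multipliers exist for all linear costs on an open set of Slater right-hand sides only if recourse is relatively complete there.

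**Key words.** Infinite dimensional optimization, Slater's condition, singular multipliers, Riesz spaces, stochastic programming

**AMS subject classifications.** 46N10, 90C15, 90C46, 90C48

## 1. Introduction

A Lagrange multiplier is most useful when it attaches a price to each constraint. With infinitely many constraints this requires countable additivity: the multiplier should be a summable sequence or an integrable function. Slater's condition delivers less. It gives a positive linear functional, which may have a *singular* part that ignores every individual constraint.

Martin, Ryan and Stern [14] showed that singular functionals exist on every infinite dimensional $\sigma$-order complete Riesz space in which Slater's condition can hold. This is the *Slater conundrum*. Their theorem concerns the constraint space, and it does not say whether a given model ever needs a singular functional. They therefore asked when the singular part of an optimal price can be discarded, and they gave two sufficient conditions for linear programs.

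This paper determines exactly which constraint maps allow the singular part to be discarded for all right-hand sides and all objectives in a suitable family. It also describes what happens for the remaining maps.

### 1.1. Motivation

The constraint matrices in the next two examples differ only in signs. In both, $x=(x_0,x_1,\dots)$ is bounded and nonnegative, and the constraint space is $\ell_\infty$. We write $e$ for the sequence of ones and $e_i$ for the unit vectors.

**Example 1.1.** A capacity $x_0$ must cover a demand $b_i$ and optional extra sales $x_i$ in each period:
$$\inf\ x_0\quad\text{s.t.}\quad x_0-x_i\ge b_i\quad(i\ge1),\qquad x\ge0 .$$
Slater's condition holds for every $b$. The dual maximizes $\psi(b)$ over positive functionals with $\psi(e)\le1$.

If $b=e$, every positive $\psi$ with $\psi(e)=1$ is optimal. Some of these are singular, but they appear harmless because summable ones are also available. Now take $b_i=1-\varepsilon/i$. The optimal value is still $1$, and optimality forces $\psi(e)=1$ and $\psi(e_i)=0$ for all $i$. After an arbitrarily small change of the data, only singular prices remain. ◁

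**Example 1.2.** Now the capacity can be supplemented by spot purchases $x_i$. For $c\in\ell_1$ consider
$$\inf\ \sum_{j\ge0}c_jx_j\quad\text{s.t.}\quad x_0+x_i\ge b_i\quad(i\ge1),\qquad x\ge0 .$$
Dual feasibility gives $\psi(1_{\{i>n\}})\le\sum_{i>n}c_i\to0$. Hence every optimal price is summable, whatever $b$ and $c$ are. Neither sufficient condition of [14] applies when $\limsup b_i>0$. ◁

The first model can be forced to use only singular prices, and the second never admits one. One might expect a third kind of model, in which singular optimal prices occur at Slater instances but can always be replaced. We show that no such model exists.

### 1.2. Contributions

Consider minimizing a convex function $f$ over a convex set $\Omega$ subject to $G(x)+b\le0$, where $G$ is a convex map into a uniformly complete Riesz space with an order unit. Let $f$ range over a family that is closed under $f\mapsto f+p\circ G$ for countably additive prices $p$. The main result, Theorem 3.4, shows that the conundrum is resolved for all such objectives and all right-hand sides if and only if
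$$\inf_\Omega\,(f+\psi\circ G)=\inf_\Omega f+\inf_\Omega\psi\circ G\qquad\text{for every } f \text{ and every singular price }\psi. \tag{1.1}$$

If (1.1) holds, then *every* optimal price of every Slater instance is countably additive. If (1.1) fails, then some Slater instance has *only* nonzero singular optimal prices. Moreover, for some objective, the right-hand sides with no countably additive optimal price contain a translate of every sufficiently small compact set. So the problem cannot be avoided by discarding a shy set of right-hand sides.

Behind this is a quantitative statement for a single objective (Theorem 3.2). Any singular mass that is *possible* at a Slater right-hand side is *unavoidable*, up to an arbitrarily small error, at suitable nearby ones.

There are three applications.

1. For linear programs with $\sigma$-order continuous data, (1.1) becomes an explicit condition on the adjoint (Theorem 4.1). The hypothesis of [14, Theorem 4.3] is exactly right when the variables have upper and lower bounds. For nonnegative variables, the case treated in [14], the exact condition is strictly weaker.
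2. For weak\* continuous operators on $\ell_\infty$ or $L_\infty$, we restate the condition in terms of averages of constraints (Corollary 4.3). For free or nonnegative variables we find the exact distance to the operators that violate it (Theorem 4.4).
3. For bounded multistage convex programs with continuous randomness at each stage after the first, relatively complete recourse on an open set of Slater right-hand sides is equivalent to the existence of integrable multipliers there for all linear costs (Theorem 5.1).

These results concern families of instances. We do not characterize the isolated instances that have a countably additive optimal price. Nor do we study when countably additive prices approach the dual value without attaining it.

### 1.3. Literature Review

Sufficient conditions for countably additive prices have been found in several areas. Examples are due to Rockafellar and Wets [23, 24] and Pennanen and Perkkiö [19] in stochastic programming, Ponstein [20] in $\ell_\infty$ and $L_\infty$, and Dechert [4] in infinite horizon control. Section 4 of [14] gives such conditions in Riesz spaces. Other approaches change the setting: Ghate [6] works with suitably paired sequence spaces, and Hantoute, Kruger and López [8] modify the dual problem. We keep the ordinary Lagrangian dual and ask what is necessary.

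The closest earlier results on necessity come from James's weak compactness theorem [10]. For a finite, monotone, convex function on $L_\infty$ that is weak\* lower semicontinuous, having an integrable subgradient everywhere is equivalent to order continuity. This is due to Jouini, Schachermayer and Touzi [11] and Delbaen [5] for risk measures, and to Owari [18] in general. Moors and White [16] give a version of James's theorem for subdifferentials of convex functions on dual spaces. We therefore regard the equivalence of (iii), (iv) and (vii) in Theorem 3.4 as essentially known for $L_\infty$. The contribution of that theorem lies in the criterion (1.1), its necessity, and the description of what happens when it fails.

The halving argument in Lemma 3.1 follows Pryce [21] and Simons [25]. Cascales, Kalenda and Spurný [3] made this method quantitative. Here monotonicity lets us run it for a compact family of programs at once. Translates of compact sets were linked to nonreflexivity by Matoušková and Stegall [15].

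Our condition for free variables is a one-sided relative of the tauberian property of operators [12, 17]. On $L_1$ that property can be tested on disjoint sequences [7], as in Corollary 4.3. Theorem 4.4 is modeled on Renegar's distance to ill-posedness [22].

Section 2 fixes notation. Section 3 proves the main theorem. Sections 4 and 5 treat linear and stochastic programs. Appendix A contains two measure-theoretic lemmas.

## 2. Convex Programs over Riesz Spaces

### 2.1. Prices

Throughout, $Y$ is an Archimedean Riesz space with an order unit $e$. We assume that $Y$ is *uniformly complete*, which here means complete in the norm
$$\|y\|=\inf\{\lambda>0:|y|\le\lambda e\}.$$
This covers every $\sigma$-order complete Riesz space with an order unit, in particular $\ell_\infty$ and $L_\infty$. The order dual $Y^\sim$ equals the norm dual.

For any Riesz space $E$, the order dual is the direct sum of the band $E_c^\sim$ of $\sigma$-order continuous functionals and its disjoint complement $E_s^\sim$. We write $\psi=\psi_c+\psi_s$ for this decomposition. Then $\psi\ge0$ if and only if $\psi_c\ge0$ and $\psi_s\ge0$. As in [14], members of $E_c^\sim$ are called *countably additive* and members of $E_s^\sim$ *singular*.

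A *price* is a positive $\psi\in Y^\sim$. Its norm is $\psi(e)$, and its *singular mass* is $\psi_s(e)$. For $u\ge0$, the standard formula $\psi_c(u)=\inf\{\lim\psi(u_n):0\le u_n\uparrow u\}$ [2, Theorem 1.59] can be written as
$$\psi_s(u)=\sup\{\lim_n\psi(y_n):\ u\ge y_n\downarrow0\}. \tag{2.1}$$

### 2.2. Lagrangian Duality

Let $\Omega$ be a nonempty convex subset of a vector space, and let $G:\Omega\to Y$ and $f:\Omega\to\mathbb R$ be convex. For $b\in Y$ and a price $\psi$, put
$$v_f(b)=\inf\{f(x):x\in\Omega,\ G(x)+b\le0\},\qquad L_f(\psi)=\inf_\Omega\,(f+\psi\circ G).$$
The dual problem maximizes $L_f(\psi)+\psi(b)$ over all prices. Weak duality states that
$$v_f(b)\ge L_f(\psi)+\psi(b). \tag{2.2}$$
We call $f$ *admissible* if $L_f(\psi)>-\infty$ for some price $\psi$. In that case $\Lambda_f(b)$ denotes the set of optimal prices.

A right-hand side $b$ is *feasible* if $v_f(b)<\infty$. The *Slater right-hand sides* form the set
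$$S=\{b\in Y:\ G(x)+b\le-\varepsilon e\ \text{ for some }x\in\Omega\text{ and }\varepsilon>0\}.$$
This set is nonempty, open and convex, and $b'\le b\in S$ implies $b'\in S$. Slater's theorem [13, Section 8.6] says that if $b\in S$ and $v_f(b)$ is finite, then the dual attains the value $v_f(b)$. Thus the objectives that are not admissible are exactly those with value $-\infty$ on $S$.

**Lemma 2.1.** *Let $f$ be admissible. Then $v_f$ is finite, convex and increasing on $S$, and it is Lipschitz on every order interval $[a,a']$ with $a'\in S$. For $b\in S$, the set $\Lambda_f(b)$ is nonempty and weak\* compact, and*
$$v_f(b')\ge v_f(b)+\psi(b'-b)\qquad(\psi\in\Lambda_f(b),\ b'\in Y). \tag{2.3}$$

*Proof.* Convexity and monotonicity are immediate, and finiteness follows from (2.2). If $a'+\varepsilon e\in S$, then $v_f$ is bounded on $[a-\varepsilon e,a'+\varepsilon e]$. This interval contains the $\varepsilon$-neighborhood of $[a,a']$, so convexity gives the Lipschitz property.

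Slater's theorem and (2.2) give $\Lambda_f(b)\ne\emptyset$ and (2.3). Taking $b'=b+\varepsilon e\in S$ in (2.3) shows that $\Lambda_f(b)$ is bounded. It is weak\* closed because $L_f$ is weak\* upper semicontinuous. □

A family $\mathcal F$ of real convex functions on $\Omega$ is *stable* if $f+p\circ G\in\mathcal F$ whenever $f\in\mathcal F$ and $p$ is a countably additive price. Any single objective $f_0$ generates the stable family of all functions $f_0+p\circ G$. Another example is the family of $\sigma$-order continuous linear objectives in Section 4.

### 2.3. Negligible Sets

Following [9], a set $N\subseteq Y$ is *shy* if it lies in a Borel set all of whose translates are null for one compactly supported probability measure. In finite dimensions this means Lebesgue measure zero.

We call $N$ *thick* if, for some $r>0$, it contains a translate of every compact set of diameter at most $r$. A thick set is not shy, because every compactly supported probability measure gives positive mass to some compact set of diameter at most $r$.

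## 3. The Dichotomy

### 3.1. Forcing Singular Mass

In Example 1.1, the summable optimal prices disappeared once the late constraints were made slightly tighter than the early ones. The following lemma carries out this perturbation in general.

**Lemma 3.1.** *Let $f$ be admissible, let $y_n\downarrow0$, and suppose $b+y_1\in S$. Put*
$$\gamma=\lim_nv_f(b+y_n)-v_f(b).$$
*For every $\delta>0$ there is $r>0$ with the following property. For every compact $K\subseteq\{y:\|y\|\le r\}$ there is $z\in[0,y_1]$ such that $b+z+K\subseteq S$ and*
$$\psi_s(y_1)\ge\gamma-\delta\qquad\text{for all }b'\in b+z+K\text{ and all }\psi\in\Lambda_f(b').$$

*Proof.* Write $v=v_f$. Choose $r_0>0$ with $b+y_1+r_0e\in S$, and let $M>0$ be a Lipschitz constant for $v$ on $[b-r_0e,\,b+y_1+r_0e]$. Put $r=\min\{r_0,\delta/(4M)\}$ and fix $K$. All points at which $v$ is evaluated below lie in this order interval.

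We choose indices $n_1<n_2<\cdots$ inductively and set $z_0=0$ and $z_k=\sum_{j=1}^k2^{-j}y_{n_j}$. Given $z_k$, define for $a\in b+K$
$$m_k(a)=\lim_nv(a+z_k+2^{-k}y_n),\qquad D_k(a)=m_k(a)-v(a+z_k).$$
The limit exists by monotonicity. It is uniform in $a$, since the functions involved are $M$-Lipschitz and $b+K$ is compact. With $\eta_k=4^{-k-1}\delta$, choose $n_{k+1}$ so large that
$$v(a+z_k+2^{-k}y_{n_{k+1}})\le m_k(a)+\eta_k\qquad(a\in b+K). \tag{3.1}$$
Since $Y$ is complete, $z=\lim z_k$ exists. It satisfies $0\le z\le y_1$ and
$$0\le z-z_k\le2^{-k}y_{n_{k+1}}. \tag{3.2}$$

**Claim 1.** *For each $a\in b+K$, the sequence $m_k(a)$ increases to $v(a+z)$.*

*Proof of Claim 1.* For $n\ge n_{k+1}$ we have $z_{k+1}+2^{-k-1}y_n\ge z_k+2^{-k}y_n$, so $m_{k+1}\ge m_k$. Both $z-z_k$ and $2^{-k}y_n$ lie in $[0,2^{-k}y_1]$. Hence $|m_k(a)-v(a+z)|\le2^{-k}M\|y_1\|$. †

**Claim 2.** *For all $k$ and all $a\in b+K$, we have $2^kD_k(a)\ge\gamma-\delta$.*

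*Proof of Claim 2.* First, $D_0(a)\ge\gamma-2Mr\ge\gamma-\delta/2$. Next, $z_{k+1}$ is the midpoint of $z_k$ and $z_k+2^{-k}y_{n_{k+1}}$. Convexity and (3.1) give
$$v(a+z_{k+1})\le\tfrac12v(a+z_k)+\tfrac12\bigl(m_k(a)+\eta_k\bigr).$$
Since $m_{k+1}\ge m_k$, it follows that $2^{k+1}D_{k+1}\ge2^kD_k-2^k\eta_k$. The claim follows from $\sum_{k\ge0}2^k\eta_k=\delta/2$. †

Now let $a\in b+K$ and $\psi\in\Lambda_f(a+z)$. By (3.2), (2.3) and the two claims,
$$2^{-k}\psi(y_{n_{k+1}})\ge\psi(z-z_k)\ge v(a+z)-v(a+z_k)\ge D_k(a)\ge2^{-k}(\gamma-\delta).$$
Because $\psi_c(y_n)\to0$, we conclude that $\psi_s(y_1)\ge\lim_n\psi_s(y_n)=\lim_n\psi(y_n)\ge\gamma-\delta$. □

**Theorem 3.2.** *Let $f$ be admissible and $b\in S$, and suppose that some optimal price at $b$ has singular mass $\sigma$. For every neighborhood $U\subseteq S$ of $b$ and every $\delta>0$, the set*
$$\{b'\in U:\ \text{every }\psi\in\Lambda_f(b')\text{ has singular mass at least }\sigma-\delta\}$$
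*is thick.*

*Proof.* Let $\psi^0$ be the given price. By (2.1), there is a sequence $e\ge u_n\downarrow0$ with $\psi^0(u_n)\ge\sigma-\delta/2$ for all $n$. Choose $\varepsilon>0$ so that $U$ contains the closed ball of radius $2\varepsilon$ about $b$, and put $y_n=\varepsilon u_n$. By (2.3), the number $\gamma$ of Lemma 3.1 is at least $\varepsilon(\sigma-\delta/2)$.

Apply that lemma with tolerance $\varepsilon\delta/2$, decreasing $r$ if necessary so that $r\le\varepsilon$. Then $b+z+K\subseteq U$, and every optimal price at a point of this set satisfies $\varepsilon\psi_s(e)\ge\psi_s(y_1)\ge\varepsilon(\sigma-\delta)$. □

### 3.2. Removing the Countably Additive Part

The prices produced above may still have a countably additive part. The next result absorbs that part into the objective without changing the right-hand side.

**Proposition 3.3.** *Let $f$ be admissible and $b\in S$, and suppose that $\Lambda_f(b)$ contains no countably additive price. Then there is a countably additive price $p$ such that $g=f+p\circ G$ is admissible and every member of $\Lambda_g(b)$ is nonzero and singular.*

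*Proof.* Let $Q$ be the set of countably additive prices that are dominated by some member of $\Lambda_f(b)$. It contains $0$ and is norm bounded.

Let $(p_\alpha)$ be a chain in $Q$. The norm is additive on prices, so the chain is a Cauchy net. It converges in norm to an upper bound $\bar p$, which lies in the closed subspace $Y_c^\sim$. The sets $\{\psi\in\Lambda_f(b):\psi\ge p_\alpha\}$ are nonempty, nested and weak\* compact. Any point of their intersection dominates $\bar p$, so $\bar p\in Q$. By Zorn's lemma, $Q$ has a maximal element $p$.

For $g=f+p\circ G$ we have $L_g(\chi)=L_f(p+\chi)$. Since some member of $\Lambda_f(b)$ dominates $p$, the objective $g$ is admissible and
$$\Lambda_g(b)=\{\chi\ge0:\ p+\chi\in\Lambda_f(b)\}.$$
Let $\chi$ belong to this set. Then $p+\chi_c\in Q$, so $\chi_c=0$ by maximality. Also $\chi\ne0$, because $p\notin\Lambda_f(b)$. □

### 3.3. The Main Theorem

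The infima in condition (i) below take values in $[-\infty,\infty)$. Condition (ii) is property (4.1) of [14], required for every feasible instance.

**Theorem 3.4.** *Let $Y$ be a uniformly complete Archimedean Riesz space with an order unit, let $G:\Omega\to Y$ be convex, and let $\mathcal F$ be a stable family. With $f$ ranging over the admissible members of $\mathcal F$, the following are equivalent.*

(i) *For every $f$ and every singular price $\psi$,*
$$\inf_\Omega\,(f+\psi\circ G)=\inf_\Omega f+\inf_\Omega\psi\circ G .$$

(ii) *For every $f$ and every feasible $b$, if $\psi$ is an optimal price then so is $\psi_c$.*

(iii) *For every $f$ and every $b\in S$, every optimal price is countably additive.*

(iv) *For every $f$ and every $b\in S$, some optimal price is countably additive.*

(v) *For every $f$, the set of $b\in S$ with no countably additive optimal price is shy.*

(vi) *There are no $f$ and $b\in S$ for which every optimal price is nonzero and singular.*

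(vii) *For every $f$, we have $v_f(b_n)\to v_f(b)$ whenever $b_n\in S$ and $b_n\downarrow b$.*

*If these conditions fail, then the set in (v) is thick for some $f$.*

*Proof.* *(i) implies (ii) and (iii).* Let $G(\bar x)+b\le-\varepsilon e$ with $\varepsilon\ge0$, and let $\psi\in\Lambda_f(b)$. The function $g=f+\psi_c\circ G$ belongs to $\mathcal F$. It is admissible because $L_g(\psi_s)=L_f(\psi)$ is finite. Applying (i) to $g$ and $\psi_s$ gives
$$L_f(\psi)=L_f(\psi_c)+\inf_\Omega\psi_s\circ G\le L_f(\psi_c)+\psi_s(G(\bar x)).$$
Therefore
$$L_f(\psi)+\psi(b)\le L_f(\psi_c)+\psi_c(b)-\varepsilon\psi_s(e).$$
So $\psi_c$ is optimal. If $b\in S$, we may take $\varepsilon>0$, and then the optimality of $\psi$ forces $\psi_s=0$.

Since $\Lambda_f(b)\neq\emptyset$ for $b\in S$, each of (ii) and (iii) implies (iv). Clearly (iv) implies (v) and (vi). Proposition 3.3 shows that (vi) implies (iv).

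*(v) implies (vii).* If (vii) fails, apply Lemma 3.1 with $y_n=b_n-b$. Here $\gamma>0$, and we take $\delta=\gamma/2$. The lemma shows that the set in (v) is thick, hence not shy. This also proves the last assertion of the theorem.

*(vii) implies (i).* The inequality "$\ge$" in (i) always holds. Suppose it is strict for some $f$ and some singular price $\psi$. Then $L_f(\psi)$ is finite, and there are $x_0,x_1\in\Omega$ and $\varepsilon>0$ with
$$c:=L_f(\psi)-\psi(G(x_0))-\varepsilon\psi(e)-\varepsilon>f(x_1).$$
Put
$$a=-G(x_0)-\varepsilon e,\qquad b=a\wedge(-G(x_1)).$$
Then $a\in S$, and $x_1$ is feasible for the right-hand side $b$. Since $\psi$ is singular, (2.1) gives a sequence $a-b\ge y_n\downarrow0$ with $\psi(y_n)\ge\psi(a-b)-\varepsilon$ for all $n$.

The points $b_n=b+y_n\le a$ lie in $S$ and decrease to $b$. By (2.2),
$$v_f(b_n)\ge L_f(\psi)+\psi(a)-\varepsilon=c>f(x_1)\ge v_f(b).$$
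This contradicts (vii). □

We call the pair $(G,\mathcal F)$ *conundrum-free* when these conditions hold.

**Example 3.5.** Let $\Omega=\mathbb R^n$ and $Y=\ell_\infty$, and let $\mathcal F$ consist of all real convex functions. Condition (i) holds if $\psi\circ G$ is constant for every singular price $\psi$. If some $\psi\circ G$ is not constant, choose a point $x_1$ that does not minimize it. Then (i) fails for $f(x)=|x-x_1|^2$, because $f+\psi\circ G$ attains its minimum and exceeds $\inf\psi\circ G$ at every point. Thus the pair is conundrum-free exactly when $G_i(x)-G_i(0)\to0$ as $i\to\infty$ for every $x$. ◁

**Remark 3.6.** Two features of the theorem cannot be changed. Consider the constraints $x\ge b_i$ $(i\ge1)$ with $x\in\mathbb R$ and linear objectives. An ultrafilter limit is a singular optimal price for $f(x)=x$ and $b=0$, so (iii) fails.

First, let $Y$ be the Riesz space of sequences with finitely many values. Then $\sup_ib_i$ is always attained, so (iv) holds. Hence uniform completeness cannot be dropped.

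Second, let $Y=\ell_\infty$. Countably additive optimal prices exist on the open dense set $\{b:\sup b_i>\limsup b_i\}$. Hence "shy" in (v) cannot be replaced by "meager." ◁

## 4. Linear Programs

### 4.1. Exact Conditions on the Adjoint

Let $X$ be a Riesz space. Let $A:X\to Y$ be an order bounded linear map whose adjoint satisfies $A^\sim(Y_c^\sim)\subseteq X_c^\sim$. Consider
$$\inf\{\varphi(x):\ Ax\ge b,\ x\in\Omega\},\qquad\varphi\in X_c^\sim. \tag{LP}$$
Here $G=-A$, and the family $X_c^\sim$ is stable. We say that $A$ is *conundrum-free on* $\Omega$ if this pair is conundrum-free. For a singular price $\psi$, write
$$A^\sim\psi=d_\psi+s_\psi,\qquad d_\psi\in X_c^\sim,\quad s_\psi\in X_s^\sim .$$

**Theorem 4.1.** *Under these assumptions, with $\psi$ ranging over the singular prices, the following hold.*

(a) *$A$ is conundrum-free on $X$ if and only if $s_\psi=0$ implies $d_\psi=0$.*

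(b) *$A$ is conundrum-free on $X^+$ if and only if $s_\psi\le0$ implies $d_\psi=0$.*

(c) *If $u$ is an order unit of $X$, then $A$ is conundrum-free on $[0,u]$ if and only if $d_\psi=0$ for all $\psi$.*

*Proof.* Fix $\psi$ and drop the subscripts. Condition (i) of Theorem 3.4 reads
$$\inf_\Omega(\varphi-d-s)=\inf_\Omega\varphi+\inf_\Omega(-d-s)\qquad(\varphi\in X_c^\sim). \tag{4.1}$$
We may include objectives that are not admissible, since both sides are then $-\infty$.

(a) If $s\ne0$, both sides are $-\infty$. If $s=0$ and $d=0$, the sides agree. If $s=0$ and $d\ne0$, then $\varphi=d$ makes the left side $0$ and the right side $-\infty$.

(b) The infimum of a functional over $X^+$ is $0$ if both its components are positive, and $-\infty$ otherwise. If $s\not\le0$, both sides are therefore $-\infty$. If $s\le0$, we may delete $s$ from both sides, and (4.1) holds when $d=0$. Conversely, (4.1) with $\varphi=d$ forces $d\ge0$ and $-d\ge0$.

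(c) Here $\inf_\Omega\chi=-\chi^-(u)$, and negative parts are computed separately in the two bands. The terms $s^+(u)$ cancel, so (4.1) becomes
$$(d-\varphi)^+(u)=\varphi^-(u)+d^+(u).$$
This holds when $d=0$. For $\varphi=d$ it gives $|d|(u)=0$, and hence $d=0$. □

**Remark 4.2.** The condition in (c) says that $A^\sim$ maps singular prices to singular functionals. This is the hypothesis of [14, Theorem 4.3], which is therefore necessary for programs with bounded variables. For the programs over $X^+$ studied in [14], the exact condition is (b).

The three conditions are distinct. The operator of Example 1.1 satisfies the condition in (a) but not the one in (b). The operator of Example 1.2 satisfies the condition in (b) but not the one in (c). ◁

### 4.2. Programs in $\ell_\infty$ and $L_\infty$

In this subsection $X=L_\infty(\nu)$ and $Y=L_\infty(\mu)$ for probability measures $\nu$ and $\mu$, and $Y$ is infinite dimensional. The operator $A$ is weak\* continuous, so $A=T^*$ for a bounded operator $T:L_1(\mu)\to L_1(\nu)$. The countably additive functionals are the $L_1$ functions.

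For a probability density $p$, the function $Tp$ is the average of the constraint rows with weights $p$. Giving the point $i\in\mathbb N$ mass $2^{-i}$ covers all matrices on $\ell_\infty$ whose rows are bounded in $\ell_1$.

The following test does not mention singular functionals. It is an immediate consequence of Theorem 4.1 and Lemma A.1.

**Corollary 4.3.** *Let $\Omega$ be $X$, $X^+$ or the order interval $[0,1]$. Then $A$ fails to be conundrum-free on $\Omega$ if and only if there are probability densities $p_n$ with disjoint supports, a nonzero $d\in L_1(\nu)$, and functions $q_n\in L_1(\nu)$ such that*
$$\|Tp_n-d-q_n\|_1\to0,\qquad\nu\{q_n\ne0\}\to0, \tag{4.2}$$
*where $q_n=0$ if $\Omega=X$, $q_n\le0$ if $\Omega=X^+$, and $q_n$ is unrestricted if $\Omega=[0,1]$.*

For free variables, then, the only obstruction is a sequence of disjoint averages of rows that converges in norm to a nonzero row. For bounded variables in $\ell_\infty$, we have $d_\psi(e_j)=\psi(Ae_j)$. So a matrix is conundrum-free in that case exactly when each of its columns tends to zero.

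We next measure how far an operator is from needing singular prices. Let $\Sigma$ be the set of singular prices of norm one. Put $N(s)=\|s\|$ if $\Omega=X$, and $N(s)=\|s^+\|$ if $\Omega=X^+$.

**Theorem 4.4.** *Let $\Omega$ be $X$ or $X^+$. The operator-norm distance from $A$ to the weak\* continuous operators that are not conundrum-free on $\Omega$ equals*
$$\rho(A)=\inf_{\psi\in\Sigma}N(s_\psi).$$
*If $X=Y=\ell_\infty$, then*
$$\rho(A)=\lim_{m\to\infty}\ \sup\Bigl\{\liminf_{i\to\infty}\,(Ax)_i:\ x\in\Omega,\ \|x\|\le1,\ x_j=0\text{ for }j\le m\Bigr\}. \tag{4.3}$$

*Proof.* Suppose $B$ is not conundrum-free. By Theorem 4.1, some $\psi\in\Sigma$ has $N((B^\sim\psi)_s)=0$. The function $N$ and the projection onto $X_s^\sim$ are both $1$-Lipschitz. Hence $\rho(A)\le N(s_\psi)\le\|A-B\|$.

Conversely, fix $\psi\in\Sigma$ and $\varepsilon>0$. Take $p_n$ and $q_n$ from Lemma A.1(a), and let $E_n=\{p_n>0\}$. Put $r_n=q_n$ if $\Omega=X$, and $r_n=q_n^+$ if $\Omega=X^+$. In both cases $\|r_n\|_1\le N(s_\psi)$. Choose $w\in L_1(\nu)$ with $\|w\|_1\le\varepsilon$ and $d_\psi+w\ne0$, and define
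$$T'p=Tp+\sum_n\Bigl(\int_{E_n}p\,d\mu\Bigr)(w-r_n).$$
The sets $E_n$ are disjoint, so $\|T'-T\|\le N(s_\psi)+\varepsilon$. Moreover,
$$\|T'p_n-(d_\psi+w)-(q_n-r_n)\|_1\to0 .$$
By Corollary 4.3, the adjoint of $T'$ is not conundrum-free. This proves the first assertion.

Now let $X=Y=\ell_\infty$, and let $\Omega_m$ be the set of vectors $x$ in (4.3). A singular functional vanishes on finitely supported vectors, so $\sup_{\Omega_m}s_\psi=N(s_\psi)$. The tails of $d_\psi$ tend to zero in $\ell_1$. Hence $\sup_{x\in\Omega_m}\psi(Ax)$ decreases to $N(s_\psi)$.

On $\ell_\infty$ the set $\Sigma$ is convex and weak\* compact, and $\min_{\psi\in\Sigma}\psi(y)=\liminf y_i$. By the minimax theorem for a bilinear function on two convex sets, one of them compact [26],
$$\rho(A)=\inf_m\ \inf_{\psi\in\Sigma}\ \sup_{x\in\Omega_m}\psi(Ax)=\inf_m\ \sup_{x\in\Omega_m}\ \liminf_i\,(Ax)_i .\qquad\square$$

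Formula (4.3) measures how much slack the late variables can create in all the late constraints at once. Its value is $0$ in Example 1.1 and $1$ in Example 1.2.

## 5. The Necessity of Relatively Complete Recourse

Let $(\Xi,\mathcal A,P)$ be a probability space with a finite filtration $\mathcal A_0\subseteq\dots\subseteq\mathcal A_\tau$. The set $\Omega$ consists of the adapted policies $x=(x_0,\dots,x_\tau)$, where $x_t$ takes values in a nonempty compact convex set $C_t\subseteq\mathbb R^{n_t}$. The constraints are
$$g_t\bigl(\xi,x_0(\xi),\dots,x_t(\xi)\bigr)+b_t(\xi)\le0\quad\text{a.s.}\qquad(t=0,\dots,\tau).$$
Each $g_t:\Xi\times C_0\times\dots\times C_t\to\mathbb R^{m_t}$ is bounded, $\mathcal A_t$-measurable in $\xi$, and continuous and convex in the decisions. The constraint space is $Y=\prod_tL_\infty(\mathcal A_t)^{m_t}$, and its countably additive prices are the integrable multipliers.

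Recourse is *relatively complete at* $b$ if, for every $t\ge1$, each adapted $(x_0,\dots,x_{t-1})$ satisfying the constraints through stage $t-1$ extends to an adapted $(x_0,\dots,x_t)$ satisfying them through stage $t$.

The implication from (i) to (ii) below is a form of the theorem of Rockafellar and Wets [23, 24]. We include its short proof. The point of the theorem is the converse.

**Theorem 5.1.** *In this setting, suppose that for each $t\ge1$ there is an $\mathcal A_t$-measurable uniform random variable independent of $\mathcal A_{t-1}$. For an open set $U\subseteq S$, the following are equivalent.*

(i) *Recourse is relatively complete at every $b\in U$.*

(ii) *For every bounded convex $f$ on $\Omega$ that is continuous under convergence in probability, and every $b\in U$, every optimal price is integrable.*

(iii) *For every objective $f(x)=\mathbb E\sum_tc_t\cdot x_t$ with bounded adapted costs, the set of $b\in U$ with no integrable optimal price is shy.*

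*Proof.* All these objectives are bounded, hence admissible. Clearly (ii) implies (iii).

*(i) implies (ii).* Let $\psi\in\Lambda_f(b)$, and choose $\varepsilon>0$ with $[b,b+\varepsilon e]\subseteq U$. For each $t$, let $E_{n,t}\in\mathcal A_t$ decrease to a null set. Let $y_n\in Y$ have all its stage-$t$ components equal to $1_{E_{n,t}}$. It suffices to show that $\psi(y_n)\to0$, since each component of $\psi$ is then a countably additive measure.

Let $x$ be feasible for $b$, and put $H_{n,t}=\bigcup_{s\le t}E_{n,s}$. We build a policy $x^n$ feasible for $b+\varepsilon y_n$ one stage at a time. At stage $t$, a feasible continuation $x_t'$ exists by (i), or by feasibility if $t=0$. Set $x_t^n=x_t'$ on $H_{n,t}$ and $x^n_t=x_t$ elsewhere. Outside $H_{n,t}$, both the history and the right-hand side are unchanged, so the stage-$t$ constraints hold.

Then $x^n\to x$ in probability, so $\lim v_f(b+\varepsilon y_n)\le f(x)$. Taking the infimum over $x$ and using (2.3) gives
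$$\varepsilon\psi(y_n)\le v_f(b+\varepsilon y_n)-v_f(b)\to0 .$$

*(iii) implies (i).* Suppose recourse is not relatively complete at some $b\in U$. Let $t$ be the last stage at which extension fails. Choose $\varepsilon>0$ so that $U$ contains the closed ball of radius $2\varepsilon$ about $b$.

Let $F$ be the set of histories $h=(x_0,\dots,x_{t-1})$ that satisfy the constraints through stage $t-1$. For a bounded $\mathcal A_t$-measurable function $a\ge0$, let $b[a]$ be obtained from $b$ by adding $a$ to each component of $b_t$. Let $F(a)\subseteq F$ consist of the histories that extend through stage $t$ for $b[a]$. By the choice of $t$, every such extension continues to the final stage.

The policies feasible through stage $t$ form a bounded closed convex subset of $L_2$. Its projection $F(0)$ is therefore weakly compact and convex. By assumption there is $\bar h\in F\setminus F(0)$. Separation gives a linear objective $f$, depending only on $h$, with
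$$f(\bar h)<\inf_{F(0)}f.$$
Since policies are uniformly bounded, truncating the costs lets us take them bounded. Put $w(a)=v_f(b[a])=\inf_{F(a)}f$.

**Claim 1.** $w(\varepsilon/2)>w(0)$.

*Proof of Claim 1.* Let $M>0$ bound the components of $g_t+b_t$ from above, and put $\lambda=\varepsilon/(\varepsilon+2M)$. By convexity, $(1-\lambda)h+\lambda\bar h\in F(0)$ for every $h\in F(\varepsilon/2)$. Hence
$$w(0)\le(1-\lambda)w(\varepsilon/2)+\lambda f(\bar h).$$
The claim follows because $f(\bar h)<w(0)$. †

**Claim 2.** *There are sets $E_n\in\mathcal A_t$ decreasing to a null set such that $F(\varepsilon1_{E_n})\subseteq F(\varepsilon/2)$ for all $n$.*

*Proof of Claim 2.* For $\zeta\in D=C_0\times\dots\times C_{t-1}$, put
$$q(\xi,\zeta)=\min_{\zeta'\in C_t}\ \max_i\ \bigl(g_{t,i}(\xi,\zeta,\zeta')+b_{t,i}(\xi)\bigr).$$
This function is measurable in $\xi$ and continuous in $\zeta$. Minimizers can be selected measurably [1, Theorem 18.19]. Thus a history $h\in F$ lies in $F(a)$ exactly when $q(\xi,h(\xi))\le-a(\xi)$ almost surely.

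The space $C(D)$ is separable. So there are a countable partition $(B_j)$ of $\Xi$ into $\mathcal A_t$-measurable sets and functions $q_j\in C(D)$ with $\|q(\xi,\cdot)-q_j\|_\infty\le\varepsilon/4$ on $B_j$. Take the sets $E_n$ given by Lemma A.2 for this partition.

Let $h\in F(\varepsilon1_{E_n})$. The event $H_j=\{q_j(h)>-3\varepsilon/4\}$ belongs to $\mathcal A_{t-1}$, and it meets $B_j\cap E_n$ in a null set. By Lemma A.2, it meets $B_j$ in a null set. Therefore $q(\xi,h(\xi))\le-\varepsilon/2$ almost surely on every $B_j$. †

The vectors $y_n=b[\varepsilon1_{E_n}]-b$ decrease to $0$, and the two claims give
$$\lim_nv_f(b+y_n)-v_f(b)\ge w(\varepsilon/2)-w(0)>0 .$$
Apply Lemma 3.1 with $\delta=\gamma/2$ and $r\le\varepsilon$. The right-hand sides in $U$ with no integrable optimal price form a thick set, which contradicts (iii). □

**Remark 5.2.** Some assumption on the filtration is needed. On a finite scenario tree every price is integrable, whether or not recourse is relatively complete. ◁

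## Appendix A. Two Measure-Theoretic Lemmas

The first lemma uses the notation of Section 4.2. We rely on the theorem of Yosida and Hewitt [27]: a positive functional on $L_\infty$ of a probability space is singular if and only if it is concentrated on sets of arbitrarily small measure.

**Lemma A.1.** (a) *Let $\psi\in\Sigma$. There are probability densities $p_n$ with disjoint supports and functions $q_n$ that satisfy (4.2) with $d=d_\psi$, and for which $\|q_n^\pm\|_1\le\|s_\psi^\pm\|$.*

(b) *Conversely, suppose (4.2) holds for probability densities $p_n$ with disjoint supports. Then some $\psi\in\Sigma$ has $d_\psi=d$ and $\|s_\psi^\pm\|\le\limsup\|q_n^\pm\|_1$.*

*Proof.* (a) Fix $n$. Choose sets $E$ and $H$ of measure at most $2^{-n}$ that carry $\psi$ and $|s_\psi|$, respectively.

A positive functional $\chi$ carried by a set $B$ satisfies $\chi(y)\le\|\chi\|\operatorname{ess\,sup}_By$. By separation, it lies in the weak\* closure of the nonnegative $L_1$ functions supported in $B$ with integral $\|\chi\|$. Apply this to $\psi$, $s_\psi^+$ and $s_\psi^-$. It follows that $d_\psi=A^\sim\psi-s_\psi^++s_\psi^-$ lies in the weak closure of the convex set of functions
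$$Tp-q'+q''.$$
Here $p$ is a probability density supported in $E$, and $q',q''\ge0$ are supported in $H$ with integrals $\|s_\psi^+\|$ and $\|s_\psi^-\|$.

Weak and norm closures of convex sets agree. We thus obtain $p_n$ and $q_n=q'-q''$ with $\|Tp_n-d_\psi-q_n\|_1\le1/n$ and with the stated bounds.

Since $\mu\{p_n>0\}\to0$, we can pass to a subsequence along which $\int_{W_n}p_n\,d\mu\to0$, where $W_n=\bigcup_{k>n}\{p_k>0\}$. Set $p_n$ to zero on $W_n$ and renormalize. This makes the supports disjoint and preserves (4.2).

(b) Pass to a subsequence with $\nu\{q_n\ne0\}\le2^{-n}$. The sequences $p_n$, $q_n^+$ and $q_n^-$ are bounded in $L_1$. Let $\psi$, $s'$ and $s''$ be their weak\* limits along a free ultrafilter.

For every $n$, each limit is carried by the union of the corresponding supports with index at least $n$. The measures of these unions tend to zero, so all three limits are singular. Also $\psi(e)=1$ and $A^\sim\psi=d+s'-s''$. Hence $d_\psi=d$, $s_\psi^+\le s'$ and $s_\psi^-\le s''$. □

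**Lemma A.2.** *Let $V$ be $\mathcal A_t$-measurable, uniform on $[0,1)$ and independent of $\mathcal A_{t-1}$. Let $B_1,B_2,\ldots\in\mathcal A_t$. There are sets $E_n\in\mathcal A_t$ decreasing to a null set such that, for all $j$, all $n$ and all $H\in\mathcal A_{t-1}$,*
$$P(H\cap B_j\cap E_n)=0\quad\Longrightarrow\quad P(H\cap B_j)=0 .$$

*Proof.* Fix $B\in\mathcal A_t$ and a positive integer $m$. Let $I_k=\{(k-1)/m\le V<k/m\}$ for $k=1,\dots,m$. On the event $\{P(B\mid\mathcal A_{t-1})>0\}$, let $\kappa$ be the first $k$ with $P(B\cap I_k\mid\mathcal A_{t-1})>0$. Elsewhere let $\kappa=0$. Put
$$E(B,m)=\bigcup_{k=1}^m\bigl(\{\kappa=k\}\cap B\cap I_k\bigr).$$
Since $\kappa$ is $\mathcal A_{t-1}$-measurable, independence gives $P(E(B,m))\le1/m$. By construction, $P(E(B,m)\mid\mathcal A_{t-1})$ is positive wherever $P(B\mid\mathcal A_{t-1})$ is. So any $H\in\mathcal A_{t-1}$ that meets $B$ with positive probability also meets $E(B,m)$ with positive probability.

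The sets $E_n=\bigcup_{l\ge n}\bigcup_{j\ge1}E(B_j,2^{l+j})$ are decreasing, satisfy $P(E_n)\le2^{1-n}$, and have the required property. □
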